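# THE SETS OF COORDINATE SYSTEMS IN WHICH CONDITIONALS DETERMINE A JOINT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a distribution on $\mathbb R^n$, $n\ge2$, is determined by its full conditionals, among distributions with the same null sets, depends on the position of the axes. We find all the forms this dependence can take for orthogonal axes. For Lebesgue densities, the sets of coordinate systems giving uniqueness are exactly the $G_\delta$ sets, and each comes from a $C^\infty$ density with compact support. For arbitrary distributions they are exactly the countable intersections of countable unions of closed boxes, a box being given by one condition on each axis. In the plane these are all the $F_{\sigma\delta}$ sets. For $n\ge3$ even some $F_\sigma$ sets are excluded.

## 1. Introduction

The Gibbs sampler sees a distribution only through its conditionals, so it can work only if they determine the distribution. Connectedness conditions for this purpose were given by Hobert, Robert and Goutis [6] and by Kopciuszewski [8], who also admitted singular distributions. For two components, Berti, Pratelli and Rigo [1] characterized the strong law for the sampler by the triviality of an intersection of $\sigma$-fields.

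These criteria concern one fixed coordinate system. Kopciuszewski compared two positions of the boundary of a square and observed that the placement of a support matters more than its shape [8, Examples 2 and 3]. Two discs, for which the sampler becomes irreducible after a rotation, give a textbook instance [9, Chapter 3]. We ask how far this observation can be taken: *which sets can be the set of all placements giving uniqueness?*

We give the complete answer for orthogonal axes in every dimension. For a Lebesgue density the set is $G_\delta$, and there is no other restriction, even for smooth densities with compact support (Theorem 2). Singular distributions give a strictly larger class, which we also identify (Theorem 3). For instance, a smooth planar density can be determined by its conditionals exactly when the axes are turned through an irrational multiple of $\pi$. The opposite behaviour is impossible for a density, but possible for a distribution with a singular part. We know of no earlier description of these sets.

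The singular case needs a result on projections. We construct a measure whose projection along a line is singular for every slope in a given open set and absolutely continuous for every other slope (Theorem 1). The closest earlier results concern sets. Davies [4], in dual form, and Falconer [5] prescribe the projections of a set up to null sets in almost every direction; see [3] for a recent account. Talagrand [10] prescribes the lengths of the projections of a planar compact set. We use the Venetian blind and duality ideas of this literature, but we must control a single measure with no exceptional slopes.

## 2. Gibbs sampling method in a rotated coordinate system

Let $n\ge2$. A *frame* is an unordered set of $n$ mutually perpendicular lines through $0$, called its *axes*. The frames form a compact metric space, the quotient of $O(n)$ by the signed permutations.

For a line $l$, let $\pi_l$ be the orthogonal projection onto $l^\perp$. We use the same symbol for its action on measures and densities. Lebesgue measure is denoted by $\lambda$. If $X$ has distribution $P$, the *conditional along $l$* is the conditional distribution of $X$ given $\pi_lX$.

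**DEFINITION 1.** A frame $v$ belongs to $\mathcal U(P)$ iff no other probability measure equivalent to $P$ has the same conditionals as $P$ along all axes of $v$.

This is the uniqueness of [8], where the competing densities have the same dominating measure and the same support.

Let $E_l$ be conditional expectation given $\pi_l$. Then $T_v=\frac1n\sum_{l\in v}E_l$ is the transition operator of the random scan Gibbs sampler in the frame $v$. Call a Borel set $A$ *invariant* if for each $l\in v$ it equals $P$-almost everywhere a set $\pi_l^{-1}(B_l)$ with $B_l$ Borel. The following criterion is standard; compare [1].

**LEMMA 1.** *The following are equivalent:*

(a) *$v\in\mathcal U(P)$;*

(b) *every invariant set has probability $0$ or $1$;*

(c) *$T_v^k\varphi\to\int\varphi\,dP$ in $L^2(P)$ for every $\varphi\in L^2(P)$.*

*Proof.* For a positive density $g$, the conditional of $gP$ along $l$ is $g/E_lg$ times that of $P$. If the conditionals agree along all axes, the level sets of $g$ are therefore invariant. Conversely, an invariant set $A$ gives a density proportional to $1+1_A$ with the same conditionals. Thus (a) and (b) are equivalent. Since $0\le T_v\le I$, the powers of $T_v$ converge strongly to the projection onto the common range of the $E_l$, $l\in v$. This gives the equivalence with (c). ∎

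So $\mathcal U(P)$ depends only on the null sets of $P$. As $T_v$ is self-adjoint, (c) also says that the sampler converges to $P$ in total variation from every initial distribution absolutely continuous with respect to $P$.

Our distributions will be sums of countably many nonzero finite measures, called *pieces*, taken with arbitrary positive normalizing weights. A *block* is Lebesgue measure on a nonempty bounded connected open set. Two pieces are *linked* in $v$ if their projections along some axis of $v$ are not mutually singular. Two blocks are linked iff some line parallel to an axis meets both.

Given an invariant set $A$, a piece *lies on one side* if it is concentrated on $A$ or on its complement. We use four rules.

- **R1.** Every block lies on one side.
- **R2.** Two linked pieces, each lying on one side, lie on the same side.
- **R3.** If $\mu$ is a piece or a sum of pieces lying on one side, and a piece $\sigma$ satisfies $\pi_l\sigma\ll\pi_l\mu$ for some $l\in v$, then $\sigma$ lies on that side.
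- **R4.** If the pieces fall into two nonempty families with no link between them, then $v\notin\mathcal U(P)$.

For R1, Fubini's theorem makes $1_A$ almost everywhere constant on each cube in the block with edges parallel to the axes; now use connectedness. R2 and R3 hold because a piece is concentrated on $A$ iff its projection is concentrated on $B_l$. In R4 the two sums have mutually singular projections along every axis, so a set separating the two sums is invariant.

## 3. A theorem about projections of a measure

Put $d=n-1$ and write points of $\mathbb R^n$ as $(y,h)\in\mathbb R^d\times\mathbb R$. Let $|\cdot|$ be the maximum norm. The line $l$ spanned by $(s,1)$ has *slope* $s$. The map
$$p_s(y,h)=y-hs$$
differs from $\pi_l$ by a linear isomorphism. We shall often use the following fact.

(∗) *If $A$ is compact and $\lambda(pA)<\varepsilon$ for all $p$ in a compact family of linear maps, then the same holds for some compact neighbourhood of $A$.*

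Indeed, $pA$ has an open neighbourhood of measure less than $\varepsilon$. It contains the images of a small neighbourhood of $A$ under all maps near $p$. Now take a finite cover of the family.

The first lemma uses the sawtooth construction of Besicovitch sets [2, Chapter 9].

**LEMMA 2.** *Let $I,I'$ be disjoint closed arcs of lines in $\mathbb R^2$. There is $C$ such that, for every $\varepsilon>0$, the disc of radius $C$ about $0$ carries a probability measure $\beta$ and contains a compact set $Z$ with these properties:*

(a) *for $l\in I$, the sets $\pi_l(\operatorname{supp}\beta)$ and $\pi_lZ$ have length less than $\varepsilon$;*

(b) *for $l\in I'$, the measure $\pi_l\beta$ has density at most $C$, and $\pi_lZ$ contains the projection of the unit disc.*

*Proof.* With $\{\cdot\}$ the fractional part, put
$$\psi(h)=\frac1N\sum_{k=1}^N2^{-k}\{2^kh\},\qquad 0\le h\le1 .$$
Let $\beta_0$ be the image of Lebesgue measure under $h\mapsto(\psi(h),h)$, and let $Z_0$ be the closure of the range of this map.

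For $s\in[0,1]$ choose $j\in\{0,\dots,N\}$ with $|s-j/N|\le1/N$. On a half-open dyadic interval of length $2^{-j}$, the first $j$ terms of $\psi$ have total slope $j/N$, and the rest add up to at most $2^{-j}/N$. So $\psi(h)-sh$ oscillates there by at most $2^{1-j}/N$. Hence $\lambda(p_sZ_0)\le2/N$.

The function $h-\psi(h)$ is nondecreasing. For $s>1$ the map $h\mapsto\psi(h)-sh$ therefore multiplies distances by at least $s-1$, and $p_s\beta_0$ has density at most $1/(s-1)$.

For $s<0$ the same map goes from $0$ to $|s|$ and has only downward jumps. So $p_sZ_0\supset[0,|s|]$. For $s$ in a compact subset of $(-\infty,0)$, this interval contains the projection of a fixed disc about $(0,\frac12)$.

One linear change of variables sends $I$ into the slopes $[0,1]$ and $I'$ into $(1,\infty)$. It gives $\beta$. Another sends $I$ into $[0,1]$ and $I'$ into $(-\infty,0)$. After a translation and a dilation it gives $Z$. These maps do not depend on $N$, and they change lengths of projections by bounded factors. ∎

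A *slab* in $\mathbb R^d$ is the inverse image of a compact interval under a nonzero linear functional.

**LEMMA 3.** *Let $L\subset\mathbb R^d$ be compact and disjoint from $[-5,5]^d$, and let $\varepsilon>0$. There are sets $H_1,\dots,H_M\supset[-1,1]^d$, each a finite union of slabs, such that no point of $L$ lies in more than $\varepsilon M$ of them.*

*Proof.* For $d=1$ take $[-1,1]$. Otherwise write $s=(s',s_d)$ and let $L\subset[-R,R]^d$. For a compact set $\mathcal A$ of affine functions of $s'$, let $\mathcal A(s')$ be the set of their values. We construct $\mathcal A_0,\dots,\mathcal A_{d-1}$ such that

(i) $\mathcal A_j(s')\supset[-2,2]$ for $|s'|\le1$;

(ii) $\mathcal A_j(s')\subset(-3,3)$ for $|s'|\le5$;

(iii) $\lambda(\mathcal A_j(s'))<\varepsilon/2$ if $|s'|\le R$ and $|s_i|\ge5$ for some $i\le j$.

Let $\mathcal A_0$ consist of the constants in $[-2,2]$. Take $Z$ from Lemma 2 for the arcs of slopes $I=\{|t|\ge5\}\cup\{\infty\}$ and $I'=[-1,1]$, and put
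$$\mathcal A_j=\{s'\mapsto f(s')+r(y-hs_j):\ f\in F,\ (y,h)\in Z\}.$$
Here $F$ is a finite subset of $\mathcal A_{j-1}$ which is $r$-dense in the uniform norm on $|s'|\le1$. Property (i) follows from Lemma 2(b). The set $Z$ is bounded independently of the accuracy in Lemma 2(a), so by (∗) a small $r$ preserves (ii) and the earlier cases of (iii). After fixing $r$ and $F$, choose that accuracy so as to obtain (iii) for $i=j$.

Repeat the step once more, adding the constants in $[-r,r]$ instead. We get $\mathcal A=F+[-r,r]$ satisfying (i)–(iii) with $j=d-1$. Put
$$H_m=\{s:\ s_d-m/M\in\mathcal A(s')\},\qquad m=1,\dots,M.$$
This is a union of $\#F$ slabs, and it contains $[-1,1]^d$. By (ii), a point of $L$ with $|s'|\le5$ lies in no $H_m$. By (iii), any other point of $L$ lies in at most $\varepsilon M/2+\#F$ of them. Take $M$ large. ∎

**LEMMA 4.** *Let $K,L\subset\mathbb R^d$ be disjoint compact sets and let $\varepsilon>0$. Let $f$ be a continuous probability density with compact support in an open set $O\subset\mathbb R^n$. There is another such density $g$ with*
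$$\lambda(p_s\operatorname{supp}g)<\varepsilon\quad(s\in K),\qquad \|p_sg-p_sf\|_1<\varepsilon\quad(s\in L).$$

*Proof.* If the assertion holds for $(K_1,L)$ and $(K_2,L)$, it holds for $(K_1\cup K_2,L)$. To see this, apply it twice with $\varepsilon/2$, shrinking $O$ in between by (∗).

*Step 1: $K$ lies in a slab disjoint from $L$.* After a linear change of $y$, the slab is $\{s_1\in I\}$. Choose a closed arc $I'$ disjoint from $I$ and containing the first coordinates of all points of $L$. Let $\beta'$ be the product of the measure $\beta$ of Lemma 2, in the variables $(y_1,h)$, and the uniform distribution on $[0,1]^{d-1}$. We can make $\lambda(p_s\operatorname{supp}\beta')$ arbitrarily small on $K$, while the support of $\beta'$ and the densities of $p_s\beta'$, $s\in L$, stay bounded.

Fix an integer $M$. For each $x\in r\mathbb Z^n$, replace the mass of $f$ in $x+[0,r)^n$ by the same mass distributed as the image of $\beta'$ under $z\mapsto x+rz$. For $s\in L$, each copy has projected density $O(r^nr^{-d})=O(r)$, and a line of slope $s$ meets the supports of $O(1/r)$ copies. So the total projected density is bounded independently of $r$ and $\beta'$.

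Choose $\beta'$ after $r$, so that the whole support has projections of measure less than $\varepsilon/M$ for $s\in K$. Slight mollification preserves both estimates. Letting $r\to0$, we obtain continuous densities $g_k$ converging weakly to $f$, supported in a fixed compact subset of $O$.

We now average as in the Banach–Saks theorem. The functions $\varphi_{k,s}=p_sg_k-p_sf$, $s\in L$, vanish outside a fixed bounded set. They satisfy $\|\varphi_{k,s}\|_2\le C_1$, with the set and $C_1$ independent of $M$. For fixed $k$,
$$\langle\varphi_{k,s},\varphi_{m,s}\rangle=\int\varphi_{k,s}(p_sx)\,(g_m-f)(x)\,dx\longrightarrow0\qquad(m\to\infty).$$
The convergence is uniform on $L$, since $\varphi_{k,s}(p_sx)$ is jointly continuous in $(s,x)$. Select $M$ terms whose mutual inner products are at most $1/M$ on $L$, and let $g$ be the average of the corresponding $g_k$. Then $\lambda(p_s\operatorname{supp}g)<\varepsilon$ on $K$, and $\|p_sg-p_sf\|_2^2\le(C_1^2+1)/M$ on $L$. For large $M$ this gives the $L^1$ estimate.

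*Step 2: the general case.* By the first remark we may assume that $K$ is a cube whose concentric fivefold enlargement misses $L$. Take $H_1,\dots,H_M\supset K$ from Lemma 3, rescaled. By compactness there is $\tau>0$ such that every point of $L$ lies in all but at most $\varepsilon M$ of the sets
$$L_m=\{s\in L:\operatorname{dist}(s,H_m)\ge\tau\}.$$
Step 1 and the first remark give a density for $(K,L_m)$ with accuracy $\varepsilon/M$. The average of these $M$ densities satisfies the required estimate on $K$. On $L$ its error is at most $\varepsilon/M+2\varepsilon$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

**THEOREM 1.** *For every open set $V\subset\mathbb R^d$ there is a compactly supported probability measure $\sigma$ on $\mathbb R^{d+1}$ such that $\lambda(p_s\operatorname{supp}\sigma)=0$ for every $s\in V$, and $p_s\sigma\ll\lambda$ for every $s\in\mathbb R^d\setminus V$.*

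*Proof.* Let compact sets $K_k$ increase to $V$, and put $L_k=[-k,k]^d\setminus V$. Lemma 4 and (∗) give densities $f_k$ and decreasing compact neighbourhoods $N_k$ of their supports such that
$$\lambda(p_sN_k)<2^{-k}\quad(s\in K_k),\qquad\|p_sf_k-p_sf_{k-1}\|_1<2^{-k}\quad(s\in L_k).$$
Let $\sigma$ be a weak limit point of $(f_k)$. It is supported in $\bigcap N_k$, which settles $s\in V$. For $s\notin V$ the sequence $p_sf_k$ converges in $L^1$, and its limit is a density of $p_s\sigma$. ∎

## 4. Two theorems about the frames of uniqueness

**DEFINITION 2.** Let $S_1,\dots,S_n$ be closed sets of lines. The *closed box* with these sides consists of the frames whose axes can be numbered so that $l_i\in S_i$ for all $i$. The class of countable intersections of countable unions of closed boxes is denoted by $\mathcal B_{\sigma\delta}$.

**LEMMA 5.** *Always $\mathcal U(P)\in\mathcal B_{\sigma\delta}$. If $P\ll\lambda$, then $\mathcal U(P)$ is a $G_\delta$ set.*

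*Proof.* Let $\mathcal P$ be the space of orthogonal projections of $L^2(P)$. On $\mathcal P$ the strong and weak operator topologies coincide. They are generated by countably many functions $E\mapsto\langle E\varphi,\varphi\rangle$ with $\varphi$ bounded. We have
$$\langle E_l\varphi,\varphi\rangle=\sup_{g\in C_b(\mathbb R^n)}\int\bigl(2\varphi(x)g(\pi_lx)-g(\pi_lx)^2\bigr)\,P(dx),$$
which is lower semicontinuous in $l$. Hence inverse images of open sets under $l\mapsto E_l$ are $F_\sigma$.

If $P$ has density $f$, the same quantity equals $\int(\pi_l(\varphi f))^2/\pi_lf\,d\lambda$. Rotations act continuously on $L^1$, and $a^2/b$ is Lipschitz on $\{|a|\le\|\varphi\|_\infty b\}$. So in this case $l\mapsto E_l$ is continuous.

Let $(\varphi_j)$ be dense among the functions of mean zero. By Lemma 1, $v\in\mathcal U(P)$ iff for all $j,m$ there is $k$ with $\|T_v^k\varphi_j\|_2<1/m$. For fixed $j,m$ this is an open condition on $(E_l)_{l\in v}\in\mathcal P^n$. It therefore defines a countable union of products of open sets. Taking inverse images proves both assertions. ∎

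We turn to the converse. Fix a set $G$ of frames which is $G_\delta$ (*first case*) or belongs to $\mathcal B_{\sigma\delta}$ (*second case*). We first realize $G$ near one frame $u$.

Let $a_1,\dots,a_d$ be the standard basis of $\mathbb R^d$ and let $a_n=0$. Choose linear coordinates $(y,h)$ in which unit vectors $u_i$ along the axes of $u$ become $(a_i,1)$. Put
$$\delta=10^{-3}n^{-2},\qquad J_i=\{s:|s-a_i|<\delta\}.$$
Let $J$ be the set of lines with slope in $\bigcup J_i$, and let $W$ be the set of frames with all axes in $J$. For $s\in J_i$, the vector $(s,1)$ is within Euclidean distance $n\delta$ of $u_i$. So a frame in $W$ has exactly one slope $s_i$ in each $J_i$. Moreover:

(∗∗) *Every frame outside $W$ has an axis which has a slope and is not in $J$.*

Indeed, $h$ is the scalar product with $u_1+\dots+u_n$, so the values of $h^2$ on an orthonormal basis add up to $n$. The axes in $J$ contribute at most $(n-1)/(1-n\delta)^2<n$.

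A *network* is a countable multigraph without loops, with a root, whose edges carry labels $(i,S)$. Here $S\subset J_i$ is nonempty; it is open and convex in the first case, and relatively closed in the second. The edge is *active* at $v\in W$ iff $s_i\in S$.

**LEMMA 6.** *There is a network whose active edges at $v\in W$ connect all its vertices iff $v\in G$. For $n=2$ it can be taken to have vertices $m=0,1,\dots$ besides the root, each joined only to the root, by edges with $i=1$.*

*Proof.* In both cases there are sets $S_{mki}$, empty or of the permitted kind, such that for $v\in W$
$$v\in G\iff\forall m\ \exists k\ \forall i:\ s_i\in S_{mki}.$$
Edges with empty labels will be omitted.

Fix $m$. As vertices take the subsets of $\Omega=\{1,\dots,n\}^{\mathbb N}$ that depend on finitely many coordinates. Join distinct $C,C'$ by an edge labelled $(i,S_{mki})$ whenever $C\triangle C'\subset\{\omega:\omega_k=i\}$.

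If some $k$ has $s_i\in S_{mki}$ for all $i$, any $C$ can be changed into any $C'$ along at most $n$ active edges. Otherwise choose $\omega$ so that for every $k$ the condition fails at $i=\omega_k$. No active edge changes the membership of $\omega$, so $\emptyset$ and $\Omega$ are not connected. Now glue the graphs for all $m$ at the vertex $\emptyset$, which becomes the root.

For $n=2$ the frame is a continuous function of $s_1$. So the condition can be written as $\forall m\,\exists k: s_1\in S_{mk}$. Join $m$ to the root by edges $e_{mk}$, $k\ge0$, labelled $(1,S_{mk})$. ∎

**LEMMA 7.** *For every label $(i,S)$ there are pieces $\sigma^\pm$, supported within $5\delta$ of $\pm(a_i,1)$, with these properties. For $s\in J_i$, the measures $p_s\sigma^+$ and $p_s\sigma^-$ are mutually singular iff $s\notin S$. For $s\notin J_i$ both are absolutely continuous. In the first case both pieces are blocks.*

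*Proof.* In the first case take $Z=\{(hs,h):s\in S,\ 1<h<1+\delta\}$ and $-Z$. The slopes of lines meeting both sets are the points $(hs+h's')/(h+h')$ with $s,s'\in S$. By convexity these form exactly $S$.

In the second case apply Theorem 1 to $V=J_i\setminus S$. Let $\sigma^+$ be a homothetic copy of $\sigma$ within $\delta$ of $(a_i,1)$. Let $\sigma^-$ be the block on the cube of half-side $5\delta$ about $-(a_i,1)$. For $s\in J_i$, the measure $p_s\sigma^+$ is supported in $\{|y|<4\delta\}$, where $p_s\sigma^-$ has positive density. The assertion follows. ∎

Let $\Delta=\{(y,h):y_1+2|h|<0\}$, an open convex cone. A *tail* is the block on the intersection of $\Delta$ with a sufficiently large Euclidean ball about $0$.

**LEMMA 8.** *There is a countable family of pieces in a bounded set, called the core, such that:*

(a) *each piece has absolutely continuous projection along every slope outside $\bigcup J_i$, and in the first case each is a block;*

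(b) *for $v\in W\cap G$, rules R1–R3 put all the pieces on the same side as the tail;*

(c) *for $v\in W\setminus G$, some nonempty subfamily is linked neither to the tail nor to the rest of the core.*

*Proof.* We draw the network of Lemma 6 near the hyperplane $h=0$.

*Step 1: the parts.* A *bead at $(y,h)$*, $h\ne0$, is a piece supported within $5\delta|h|$ of that point. Its *spots* are the points $y-ha_j$, $j=1,\dots,n$. For $s\in J_j$, its image under $p_s$ lies within $12\delta|h|<|h|/100$ of the $j$-th spot.

A *bridge* is a bead which is a block. A *switch* of size $t$ at $o\in\mathbb R^d$ is the image of the pair $\sigma^\pm$ under $x\mapsto(o,0)+tx$. Its two beads have spots $o\pm t(a_i-a_j)$. They share the $i$-th spot $o$, and all their other spots are distinct.

A *pad* is a cube $\{|y-c|\le r\}$ in $\mathbb R^d$. Its *lens* is the block on $\{|y-c|+2|h|<r\}$, which every $p_s$ with $|s|\le2$ maps onto the interior of the pad. A pad *holds* a spot if its interior contains the closed $|h|/100$-neighbourhood of that spot. We also count $\{y_1<0\}$ as a pad, with the tail as its lens. The projections of the tail stay in this half-space, and they cover any given bounded part of it if the ball is large.

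We seek a bounded arrangement of pads (apart from the half-space), bridges and switches. Each pad is coloured by a vertex or an edge of the network, and the half-space has the colour of the root. We require:

1. Pads of different colours are disjoint, and every vertex has a pad.
2. Each edge $e$, with ends $b,b'$, has one switch, made from its label. A pad of colour $e$ holds the common spot. Pads of colour $b$ hold the other spots of one bead, and pads of colour $b'$ hold those of the other bead.
3. All spots of a bridge are held by pads of one vertex colour. Any two pads of the same vertex colour are joined by a finite chain of pads, in which neighbours have overlapping interiors or hold spots of the same bridge.

*Step 2: such an arrangement suffices.* The core consists of all beads and the lenses of all bounded pads with vertex colours. Each of these pieces inherits a vertex colour. Property (a) follows from Lemma 7.

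Let $v\in W$. By requirement 3, R1 and R2, the lenses and bridges of one colour lie on the same side. Each switch bead of that colour joins them by R3, applied along $s_j$ with $j\ne i$.

The projection of a piece along $s_j$ lies in a pad of its own colour. The only exception is the $i$-th projection of the two beads of a switch, which lies in a pad used by no other piece. So, by Lemma 7, the links between different colours are exactly the active edges. Lemma 6 now gives (b). For (c), take the pieces whose colours are not connected to the root.

*Step 3: the arrangement for $n\ge3$.* Let $Y=(0,4)^d$. We use only pads contained in $Y$, of half-side $t/10$ and centred in $t\mathbb Z^d$, where the *mesh* $t$ is one of $1,5^{-1},5^{-2},\dots$. The faces of such a pad lie at odd multiples of $t'/2$ for every finer mesh $t'$. Hence two pads are nested or disjoint. Since $d\ge2$, the complement in $Y$ of finitely many pads is nonempty, open and connected.

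Start with a bridge at $y=(1,3,\dots,3)$, $h=2$. The half-space holds its first spot. Give its other spots pads of mesh $1$ and of the root colour.

Then treat the remaining vertices and the edges in one sequence, each edge after its ends. A vertex receives a small pad in the unused part of $Y$. An edge receives there a switch of small size $t$ at a point of $t\mathbb Z^d$, together with pads of mesh $t$ at its spots, coloured as in requirement 2.

Each of these new pads with a vertex colour $b$ is then joined to the first bounded pad of colour $b$, as follows. Connect their centres by a path in $Y$ avoiding the pads of other colours. For a sufficiently fine mesh $t'$, replace it by a nearest-neighbour path in $t'\mathbb Z^d$ that stays more than $3t'$ from those pads and from $\partial Y$. For each point $y$ of this path, put a bridge at $(y,t')$ and give its spots pads of mesh $t'$ and colour $b$. Consecutive points of the path are spots of one bridge, and the end pads lie inside the two pads being joined.

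Every stage adds finitely many pads, so the induction continues. Requirements 1–3 hold.

*Step 4: the arrangement for $n=2$.* Now any two points at distance $|h|$ are the spots of a bridge. A switch with $i=1$ has spots $o-t$, $o$, $o+t$. For $m,k\ge0$ put a pad of half-side $4^{-m}2^{-k}/10$ at
$$x_{mk}=4^{-m}(1+2^{-k}).$$
Give it the root colour for even $k$ and the colour $m$ for odd $k$. For $e_{mk}$ use the switch with outer spots $x_{mk}$ and $x_{m,k+1}$, and put a pad of half-side $t/10$ at its middle spot. All these pads are disjoint.

Add bridges with the pairs of spots
$$(x_{mk},x_{m,k+2}),\qquad(x_{m0},x_{m+1,0}),\qquad(-1,x_{00}).$$
In each case $|h|$ is at most $60$ times the half-side of each bounded pad concerned, so the spots are held. Requirements 1–3 follow. ∎

To combine finitely many cores, we need positions at which they do not interfere with each other.

**LEMMA 9.** *There are a polygonal arc $\Gamma$, distinct points $c_1,\dots,c_M\in\Gamma$, frames $u^1,\dots,u^M$ and angles $0<\alpha_j<1/100$ with the following properties. Let $C_j$ be the set of lines making an angle at most $\alpha_j$ with an axis of $u^j$. Then:*

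(a) *$C_j$ lies in the set $J$ belonging to $u^j$;*

(b) *lines through $c_j$ with direction in $C_j$ meet $\Gamma$ only at $c_j$;*

(c) *for every frame there is $j$ such that each of its axes is within $\alpha_j/2$ of an axis of $u^j$.*

*Proof.* Let $\Gamma$ have $\min(n,3)$ segments, whose successive vectors $g_i$ are linearly independent and have positive scalar products. No two chords of $\Gamma$ are perpendicular, so a frame has at most one axis parallel to a chord. Let $D(c)$ be the set of directions of chords from $c\in\Gamma$. It is compact, and it varies continuously with $c$ away from the corners. We claim that every line $l$ lies outside some $D(c)$.

For $n=2$, the sets $D(c)$ of the two endpoints share only the direction of $g_1+g_2$. For this direction take the corner.

For $n\ge3$, a non-corner point of the first segment has chord directions
$$g_1,\qquad ag_1+bg_2,\qquad ag_1+g_2+bg_3\qquad(0\le b\le1),$$
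where $a\in(0,1]$ is fixed by the point. A direction occurring for every $a$ lies in the span of $g_1,g_2$ and has nonzero $g_1$-coefficient. By symmetry, a direction occurring for all non-corner points of the last segment lies in the span of $g_2,g_3$. No direction does both, so a non-corner point can be chosen.

Thus each frame $u$ has a point $c(u)$ and an angle $\alpha(u)$ satisfying (a) and (b). Compactness gives finitely many frames satisfying (c). At most one frame uses a corner. The other points can be moved slightly along $\Gamma$ to make all the points distinct. ∎

**THEOREM 2.** *Let $n\ge2$. A set of frames equals $\mathcal U(P)$ for some distribution $P$ on $\mathbb R^n$ with a Lebesgue density iff it is a $G_\delta$ set. The density can then be chosen $C^\infty$ with compact support.*

**THEOREM 3.** *Let $n\ge2$. A set of frames equals $\mathcal U(P)$ for some Borel probability measure $P$ on $\mathbb R^n$ iff it belongs to $\mathcal B_{\sigma\delta}$. The measure can then be chosen with compact support.*

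*Proof of Theorems 2 and 3.* Necessity is Lemma 5. For sufficiency take the data of Lemma 9. Distances are now Euclidean.

*The construction.* Let $\Lambda_j$ be the closed cone formed by the lines through $c_j$ with direction in $C_j$. Choose $\rho$ so small that the closed balls $\overline B(c_i,2\rho)$ are disjoint, do not contain $\Gamma$, and miss $\Lambda_j$ for $j\ne i$. The pieces of $P$ are:

- the components of the *shells* $\Sigma_j=\{\rho/2<\|x-c_j\|<2\rho\}\setminus\Lambda_j$;
- the *rods*, that is, the components of an open $\tau$-neighbourhood of $\Gamma\setminus\bigcup B(c_j,\rho)$, with $\tau$ so small that their closures miss every $\Lambda_j$;
- the tails $(c_j+\Delta_j)\cap B(c_j,\rho)$, where $\Delta_j$ is the cone $\Delta$ of the frame $u^j$;
- for each $j$, the core of Lemma 8 for $u^j$, mapped by $x\mapsto c_j+\eta x$.

Write $J^j,W^j$ for the sets $J,W$ of $u^j$. Choose $\eta$ so small that the $j$-th core lies in $B(c_j,\rho)$, its tail is large enough for Lemma 8, and the following hold.

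(i) A line meeting the $j$-th core, with direction within $\alpha_j/2$ of an axis of $u^j$, misses $\Sigma_j$, the rods, and the balls $B(c_i,2\rho)$ with $i\ne j$.

(ii) A line meeting the $j$-th core, with direction outside $J^j$, meets $\Sigma_j$.

For (i), note that the corresponding lines through $c_j$ form a closed cone at positive distance from the listed sets. For (ii), the points $c_j+\rho w$, with $w$ a unit vector of direction outside $J^j$, form a compact subset of the open set $\Sigma_j$.

*The shells, rods and tails lie on the same side in every frame.* For $n\ge3$ each shell is connected. For $n=2$ it consists of four sectors. Two neighbouring sectors contain the discs of radius $\rho/4$ centred at $\rho(1,\pm0.3)$, in suitable orthonormal coordinates about $c_j$. Along one axis of any frame, the projections of these centres are at most $0.6\rho/\sqrt2<\rho/2$ apart. So the sectors are linked, and each shell lies on one side.

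Points of $\Gamma$ at distance $\rho$ from $c_j$ belong both to $\Sigma_j$ and to a rod. Following $\Gamma$, we see that all shells and rods lie on the same side. Finally, each tail meets its shell, because $\Delta_j$ contains a ray in the hyperplane $h=0$, whose direction is outside $J^j$.

*Let $v\in G$.* If $v\in W^j$, Lemma 8(b) puts the $j$-th core on the side of its tail. If $v\notin W^j$, take the axis $l$ given by (∗∗). By Lemma 8(a) and (ii), every piece of the core has an absolutely continuous projection along $l$, carried by $\pi_l\Sigma_j$. By R3 it lies on the side of the shell. So every invariant set is trivial, and $v\in\mathcal U(P)$.

*Let $v\notin G$.* Take $j$ from Lemma 9(c). Then $v\in W^j$. The subfamily given by Lemma 8(c) is not linked to the rest of its core or to its tail. By (i) it is not linked to any other piece. By R4, $v\notin\mathcal U(P)$.

Thus $\mathcal U(P)=G$. In the first case all pieces are blocks, so $P$ is equivalent to Lebesgue measure on a bounded open set $N$. We may replace it by a $C^\infty$ density which is positive exactly on $N$. ∎

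**COROLLARY 1.** *For $n=2$ the sets $\mathcal U(P)$ are exactly the $F_{\sigma\delta}$ sets of frames.*

Indeed, a planar frame is determined by either of its axes, so the closed boxes are exactly the closed sets.

## 5. Examples

In the plane we describe a frame by its angle $\theta$ modulo $\pi/2$.

**EXAMPLE 1.** By Theorem 2 there is a smooth compactly supported planar density which is determined by its conditionals iff $\theta/\pi$ is irrational. There is another for which this happens iff $\theta/\pi$ is a Liouville number. Its sampler converges for a residual set of angles and fails to converge for almost every angle. In every dimension there is also such a density which is determined in exactly one frame.

**EXAMPLE 2.** The angles with $\theta/\pi$ rational form an $F_\sigma$ set which, by Baire's theorem, is not $G_\delta$. So some planar distribution is determined by its conditionals exactly at these angles, but no distribution with a Lebesgue density is.

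**EXAMPLE 3.** Corollary 1 fails for $n\ge3$. Let $G$ consist of the frames in which two axes make equal angles with some nonzero rational vector. This is a meagre $F_\sigma$ set. We show that it is not $\mathcal U(P)$ for any $P$.

Suppose $G\in\mathcal B_{\sigma\delta}$. Replacing all sides of the boxes by their interiors gives a $G_\delta$ set $G^\circ\subset G$. The lines lying on the boundary of no side form a residual set $D$. Every frame of $G$ with all axes in $D$ belongs to $G^\circ$.

Orthonormal bases with $e_1+\dots+e_n$ parallel to a nonzero rational vector $q$ are dense. At such a basis the function $\Phi=\langle e_1-e_2,q\rangle$ vanishes. For each $i$ it has nonzero derivative along a rotation fixing $e_i$: rotate in the plane of $e_2,e_3$ for $i=1$, of $e_1,e_3$ for $i=2$, and of $e_1,e_2$ otherwise.

So near this basis $\{\Phi=0\}$ is a manifold on which each $e_i$ is a submersion into the sphere, hence an open map. A residual subset of this manifold has all axes in $D$. Thus $G^\circ$ is a dense $G_\delta$ set inside the meagre set $G$, a contradiction.

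**EXAMPLE 4.** This example explains why we used Lemma 1 rather than the path condition of [8, Theorem 1]. Let $P$ be normalized arc length on an ellipse which is not a circle. An affine map onto a circle turns the two coordinate moves into reflections, as in John [7]. Their product is a rotation, whose angle is a continuous nonconstant function of the frame.

When this angle is an irrational multiple of $\pi$, all invariant sets are trivial and $P$ is unique. Yet each point is joined by coordinate moves to only countably many others. For singular distributions the path condition is therefore not necessary for uniqueness.

## References

[1] P. Berti, L. Pratelli and P. Rigo, *Trivial intersection of σ-fields and Gibbs sampling*, Ann. Probab. 36 (2008), 2215–2234.

[2] C. J. Bishop and Y. Peres, *Fractals in Probability and Analysis*, Cambridge University Press, 2017.

[3] A. Chang, A. McDonald and K. Taylor, *Prescribed projections and efficient coverings by curves in the plane*, arXiv:2310.08776.

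[4] R. O. Davies, *On accessibility of plane sets and differentiation of functions of two real variables*, Proc. Cambridge Philos. Soc. 48 (1952), 215–232.

[5] K. J. Falconer, *Sets with prescribed projections and Nikodym sets*, Proc. London Math. Soc. (3) 53 (1986), 48–64.

[6] J. P. Hobert, C. P. Robert and C. Goutis, *Connectedness conditions for the convergence of the Gibbs sampler*, Statist. Probab. Lett. 33 (1997), 235–240.

[7] F. John, *The Dirichlet problem for a hyperbolic equation*, Amer. J. Math. 63 (1941), 141–154.

[8] P. Kopciuszewski, *The class of joint densities uniquelly determined by conditionals used in Gibbs sampling*, Demonstratio Math. 32 (1999), no. 4.

[9] C. P. Robert and J.-M. Marin, *Bayesian Essentials with R: The Complete Solution Manual*, arXiv:1503.04662.

[10] M. Talagrand, *Sur la mesure de la projection d'un compact et certaines familles de cercles*, Bull. Sci. Math. (2) 104 (1980), 225–231.
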